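# Optimal Cooperation in Stochastic Sub-Gradient Learning: A $\sqrt{N/\log N}$ Law for $\ell_1$-Regularized Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth risks, all doubly-stochastic diffusion networks of $N$ identical agents match the steady-state excess risk of the centralized recursion to first order in the step-size $\mu$. We determine what replaces this rule for $\ell_1$-regularized risks. The agents share one strongly-convex risk, the gradient noise is additive and Gaussian, and the minimizer has at least one zero entry and satisfies strict complementarity. We let $\mu\to0$ before $N$ grows.

The excess risk of the running iterate of the centralized sub-gradient recursion remains $\Theta(\mu)$ for all $N$. The best doubly-stochastic network attains $\Theta(\mu\sqrt{\log N/N})$, and so beats the centralized recursion by an unbounded factor. This order is attained by an explicit symmetric matrix with weights $(1+o(1))/N$. We also show that, for each fixed risk of this type, approximating the first-order excess risk of a given network within a factor $N^{1/2-\epsilon}$ is PSPACE-hard, and NP-hard for symmetric networks. The exponent $1/2$ is optimal, because a bound that ignores the network achieves it.

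## I. Introduction and Review of [1]

Ying and Sayed [1], [2] studied constant step-size sub-gradient learning for strongly-convex risks with affine-Lipschitz sub-gradients. For $N$ agents that share a risk, the main result of [1] bounds the steady-state excess risk of the exponentially smoothed diffusion iterates by

$$\frac{\mu}{2}\Big(f^2+\sigma_s^2+2h\big[f^2+\tfrac12\big]\Big).\tag{1}$$

Here $f^2$ measures the jumps of the sub-gradient, $\sigma_s^2$ the gradient noise, and $h$ the disagreement among the agents.

Much more is known for smooth risks. If the gradient noise has covariance $R$, every primitive doubly-stochastic network has excess risk [3], [4]

$$\frac{\mu}{4N}\,\mathrm{Tr}(R)+o(\mu).\tag{2}$$

Formula (2) says that cooperation yields an $N$-fold gain, that the centralized recursion is the benchmark, and that the performance of a network is easy to predict. Bound (1) shows no gain from cooperation, and it leaves all three matters open for non-smooth risks. We settle them for the following model.

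### A. Data Model and Assumptions

1. All agents have the risk $J(w)=F(w)+\delta\|w\|_1$ on $\mathbb R^M$, where $\delta>0$. The function $F$ is twice continuously differentiable, with $0<\eta I\le\nabla^2F\le\nu I$.

2. At time $i$, agent $k$ uses $\widehat g_{k,i}(w)=\nabla F(w)+\delta\,\mathrm{sgn}(w)+n_{k,i}$. The vectors $n_{k,i}\sim\mathcal N(0,R)$ are independent over $k$ and $i$, and $R$ is positive definite.

3. Let $w^\star$ be the minimizer and $Z=\{j:w_j^\star=0\}$. Then $|\partial_jF(w^\star)|<\delta$ for every $j\in Z$ (strict complementarity).

These problems satisfy the conditions of [1]. Assumptions 1 and 2 hold, for example, for LASSO with a fixed design matrix of full column rank and Gaussian measurement noise. For $j\in Z$, put

$$\beta_j=\partial_jF(w^\star)/\delta,\qquad \sigma_j=\sqrt{R_{jj}}/\delta .$$

Fix a rational number $b\in(0,1]$ such that each pair $(\beta,\sigma)=(\beta_j,\sigma_j)$ satisfies

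$$|\beta|\le1-b,\qquad b\le\sigma\le1/b.\tag{3}$$

### B. Relation to Earlier Results

Analyses of distributed non-smooth optimization usually treat the network as a source of loss relative to centralized processing, measured by its spectral gap [6]–[8]. Recent work gives last-iterate bounds at every node under linear growth of the sub-gradients [9]. Olshevsky [10] showed that the loss vanishes asymptotically for some decaying step-sizes and can persist for others. Finer descriptions of the role of topology appear in [11], [12], and worst-case performance over a finite horizon can be computed for a given matrix [13].

Diffusion was known to improve on unweighted centralized LMS when its weights favor the less noisy agents [5]. That mechanism is absent here, since our agents are identical and equally weighted.

For a single agent, sub-gradient iterates fluctuate along an active manifold [14] and keep oscillating across it [15]. Our results concern the second motion. The idea of making such oscillations cancel has an antecedent in multiphase sliding-mode control [16].

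The closest hardness result that we know is [17]. It shows that online gradient descent can simulate polynomial-space computations when the sequence of losses is chosen for this purpose. In our setting the risk is fixed, the noise is Gaussian, and only the combination weights vary. Simulating circuits by threshold networks is a classical technique; see, e.g., [18]. Our comparison of entry and exit probabilities follows the usual approach to metastability [19].

### C. This Work

When $Z\neq\emptyset$, none of the three conclusions drawn from (2) survives. Theorem 1 expresses the first-order excess risk through an auxiliary Markov chain, and shows that centralized processing gains only a bounded factor. Theorem 2 shows that the best gain over doubly-stochastic networks has exact order $\sqrt{N/\log N}$. Theorem 3 shows that the performance of a given network is hard to approximate over nearly its whole possible range.

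*Notation.* For $y\in\mathbb R^N$, we write $\langle y\rangle$ for the average of its entries and $y[U]$ for their average over a set $U$. Scalar functions act entrywise, and $\mathbb 1$ is the all-ones vector. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and the matrix norm that it induces. We set $\mathrm{sgn}(0)=1$. This choice is immaterial, since zero entries have probability zero after the first iteration.

## II. Problem Formulation

### A. Network Model and Diffusion Strategy

Let $\mathcal A_N$ be the set of primitive doubly-stochastic $N\times N$ matrices. Given $A=[a_{k'k}]\in\mathcal A_N$, the agents start from fixed vectors and run the adapt-then-combine strategy of [1]:

$$\psi_{k,i}=w_{k,i-1}-\mu\,\widehat g_{k,i}(w_{k,i-1}),\qquad w_{k,i}=\sum_{k'}a_{k'k}\,\psi_{k',i}.\tag{4}$$

The choice $A_{\rm cen}=\mathbb 1\mathbb 1^{\mathsf T}/N$ gives the centralized recursion, which averages $N$ stochastic sub-gradients at a common iterate. We measure performance by

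$$\Phi(A)=\lim_{\mu\to0}\frac1\mu\,\lim_{i\to\infty}\frac1N\sum_{k=1}^N\big(\mathbb E\,J(w_{k,i})-J(w^\star)\big).\tag{5}$$

### B. The Sign Chain

Take a coordinate $j\in Z$, collect it across the agents, and divide by $\mu\delta$. As $\mu\to0$, this leads to the following chain on $\mathbb R^N$:

$$x_i=A^{\mathsf T}\big(x_{i-1}-\mathrm{sgn}(x_{i-1})-\beta\mathbb 1+\xi_i\big),\qquad \xi_i\sim\mathcal N(0,\sigma^2I_N).\tag{6}$$

The step-size has disappeared, but the network has not. With $x$ drawn from the stationary law of (6), define

$$\varphi(A;\beta,\sigma)=\mathbb E\,\langle|x|+\beta x\rangle .$$

## III. Network Performance

**Theorem 1 (First-order excess risk).** *Under Assumptions 1–3, let $A\in\mathcal A_N$. For every $(\beta,\sigma)$ satisfying (3), chain (6) has a unique stationary law. The limits in (5) exist, and*

$$\Phi(A)=\frac1{4N}\sum_{j\notin Z}R_{jj}+\delta^2\sum_{j\in Z}\varphi(A;\beta_j,\sigma_j).\tag{7}$$

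*Moreover,*

$$\varphi(A;\beta,\sigma)\le\frac{1-\beta^2+\sigma^2}{2},\qquad \varphi(A_{\rm cen};\beta,\sigma)=\frac{1-\beta^2+\sigma^2/N}{2}.\tag{8}$$

*Proof:* See Appendix A. ∎

When $Z=\emptyset$, (7) reduces to (2). Otherwise, centralized processing divides the noise term by $N$ and leaves the term $1-\beta^2$ intact. This term is the counterpart of $f^2$ in (1). The next theorem shows how far a network can reduce it.

**Theorem 2 (Optimal cooperation).** *There are constants $c,C,N_0>0$, depending only on $b$, such that the following hold for $N\ge N_0$.*

*(a) For every $A\in\mathcal A_N$ and every $(\beta,\sigma)$ satisfying (3),*
$$\varphi(A;\beta,\sigma)\ge c\sqrt{\log N/N}.$$

*(b) There is a symmetric matrix $A^\star\in\mathcal A_N$, depending only on $N$ and $b$, such that for every $(\beta,\sigma)$ satisfying (3),*
$$\varphi(A^\star;\beta,\sigma)\le C\sqrt{\log N/N}.$$
*Its entries are $\big(1+O(N^{-1/2}\log^{3/2}N)\big)/N$.*

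*Consequently, for each problem satisfying Assumptions 1–3 with $Z\ne\emptyset$,*

$$\inf_{A\in\mathcal A_N}\Phi(A)=\Theta\Big(\sqrt{\frac{\log N}{N}}\Big),\qquad\text{whereas}\qquad\Phi(A_{\rm cen})=\Theta(1).$$

*Proof:* See Appendices B and C. ∎

One would now like a formula that locates a given network between these two extremes.

**Theorem 3 (Hardness of prediction).** *Fix any problem satisfying Assumptions 1–3 with $Z\neq\emptyset$, and fix $\epsilon\in(0,1/4)$. The input is a rational matrix $A\in\mathcal A_N$ that is promised to satisfy*

$$\Phi(A)\le N^{-1/2+\epsilon}\qquad\text{or}\qquad\Phi(A)\ge N^{-\epsilon}.\tag{9}$$

*(a) Deciding which alternative holds is PSPACE-hard.*

*(b) The problem is NP-hard when $A$ is required to be symmetric.*

*Both statements hold for matrices whose entries are $(1+o(1))/N$.*

*Proof:* See Appendix D. ∎

The algorithm in [1] outputs the smoothed iterates $\bar w_{k,i}=\sum_{t\le i}\theta^{i-t}w_{k,t}\big/\sum_{t\le i}\theta^{i-t}$. The separation and the PSPACE-hardness persist for them whenever some $\beta_j$ is nonzero. Let $x^{(j)}$ have the stationary law of (6) with parameters $(\beta_j,\sigma_j)$, and put

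$$\Phi^-(A)=\delta^2b\sum_{j\in Z}\big\langle|\mathbb E\,x^{(j)}|\big\rangle .$$

**Corollary 1 (Smoothed iterates).** *Under Assumptions 1–3, replace $w_{k,i}$ by $\bar w_{k,i}$ in (5), with any $\theta=\theta(\mu)\in[0,1)$. The resulting lower and upper limits lie in $[\Phi^-(A),\Phi(A)]$. If $\beta_j\neq0$ for some $j\in Z$, then:*

*(a) $\liminf_{N\to\infty}\Phi^-(A_{\rm cen})>0$, so $A^\star$ still beats the centralized recursion by an unbounded factor.*

*(b) Theorem 3(a) holds with the second alternative strengthened to $\Phi^-(A)\ge N^{-\epsilon}$.*

*Proof:* See Appendix E. ∎

### A. Interpretation of Results

1. *Agreement has a cost at a kink.* Agents that share an iterate all take the same sign step, and averaging does not shorten it. The matrix $A^\star$ holds the agents slightly apart, on both sides of zero, in proportions that make their sub-gradients nearly cancel. The noise finds these proportions separately in each coordinate, so neither $Z$ nor the $\beta_j$ need to be known.

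2. *The logarithm is necessary.* Every agent receives a common noise component of size $\sigma/\sqrt N$. An agent must typically stay about $\sqrt{\log N}$ standard deviations from zero, or this component will upset the cancellation too often.

3. *A bound that ignores the network is nearly the best computable one.* By Theorem 2(a), the upper bound given by (7)–(8) overestimates $\Phi(A)$ by at most $O(\sqrt{N/\log N})$. Unless P = PSPACE, no polynomial-time upper bound is always within $N^{1/2-\epsilon}$ of $\Phi(A)$. This includes every efficiently computable bound based on the spectrum of $A$ or on an effective number of neighbors.

## IV. Construction of the Networks

One construction serves both Theorems 2 and 3. It has a parameter $P\ge0$, which is zero for Theorem 2. Put

$$p=\lceil\log_2N\rceil,\qquad r=2p+2P,\qquad n_0=\Big\lfloor\frac{bN}{8r}\Big\rfloor,\qquad\rho=\frac{n_0}{N}.$$

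Partition the agents into $r+1$ groups of three kinds.

- One *sentinel* group $S$ keeps the network average near zero. Its size is given in (11).
- The *logic* groups $V_j^+,V_j^-$, $1\le j\le P$, have $n_0$ agents each. Their union is $\mathcal V$.
- The *ballast* groups $D_t^+,D_t^-$, $1\le t\le p$, have $n_0+z_t$ and $n_0$ agents, respectively. Their union is $\mathcal D$.

Here $Y=N-|S|-rn_0$ and $z_t=\min\{2^{t-1},\,Y-\sum_{t'<t}z_{t'}\}$. The $z_t$ add up to $Y$, and every integer in $[0,Y]$ is the sum of some of them.

Let $\ell_1,\dots,\ell_P$ be linear combinations of the averages over the groups other than $S$, with $\ell_j(\mathbb 1)=0$. Define the matrix $B$ by

$$(By)_k=\begin{cases}0,&k\in S,\\ y[D]-y[\mathcal D],&k\text{ in the ballast group }D,\\ \pm\,\ell_j(y),&k\in V_j^\pm .\end{cases}\tag{10}$$

Then $B\mathbb 1=0$, $\mathbb 1^{\mathsf T}B=0$, and the columns indexed by $S$ vanish. Let $L\ge2$ be an integer that bounds both $\|B\|_\infty$ and $\|B^2\|_\infty$. In our applications it does not depend on the group sizes. Set

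$$\lambda=r\lceil\log_2 2L\rceil,\qquad|S|=\lceil K\sqrt{\lambda N}\rceil,\qquad\kappa=\frac{|S|}N,\qquad\gamma=\frac{16\kappa}{b},\tag{11}$$

$$A^{\mathsf T}=\frac1N\mathbb 1\mathbb 1^{\mathsf T}-\gamma B.\tag{12}$$

We require

$$L\lambda^2\le c_0\sqrt N.\tag{13}$$

The integer $K$ is chosen large in terms of $b$. Then $c_0>0$ is chosen small in terms of $b$ and $K$. In particular, (13) forces $N$ to be large.

The entries of $B$ are at most $L/n_0$ in modulus. Hence $|Na_{k'k}-1|\le\gamma L/\rho$, which is $O(c_0\lambda^{-1/2})$ by (13). Thus $A$ is positive and doubly stochastic, with entries $(1+o(1))/N$.

**Example 1 (The matrix $A^\star$).** Take $P=0$. Then $B$ is an orthogonal projection, we may take $L=2$, and $\lambda=4p$. Condition (13) holds for all large $N$, and $\gamma=O(\sqrt{\log N/N})$. Relative to uniform averaging, each ballast agent gives slightly less weight to its own group and slightly more to the other ballast groups. □

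## V. Conclusion

For $\ell_1$-regularized risks with a zero entry in the minimizer, under Assumptions 1–3, the optimal first-order gain from doubly-stochastic cooperation has order $\sqrt{N/\log N}$. Uniform averaging obtains only a bounded gain. Networks close to uniform averaging cover nearly the whole range of performance, and it is intractable to tell the good ones from the bad.

These conclusions concern the steady state of recursion (4). A fusion center that runs another algorithm, such as a proximal one, is not subject to (8). Our networks are dense, the constants are large, and we make no claim that the transient is short. Theorems 2(a) and 3(b) are proved for the running iterates only. Unequal risks, non-Gaussian noise and other regularizers are not treated.

## Appendix A: Proof of Theorem 1

We use Harris' theorem in the following form [20]. Suppose a Markov kernel satisfies $\mathbb E[V(x')\mid x]\le aV(x)+C$ for some $V\ge0$ and $a<1$. Suppose also that, on each sublevel set of $V$, the transition laws dominate a common nonzero measure. Then there is a unique stationary law, and $V$ is integrable under it. Expectations of functions bounded by a multiple of $1+V$ converge from every initial state.

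After one step, chains (6) and (4) lie in the ranges of $A^{\mathsf T}$ and $A^{\mathsf T}\otimes I_M$. On these spaces their transitions are nondegenerate Gaussians with locally bounded means, so the domination condition holds on bounded sets. Also, by Jensen's inequality and double stochasticity, the combination step cannot increase the network average of a convex function.

*Step 1: the sign chain.* For scalar $x$, we have $|x-\mathrm{sgn}\,x-\beta|\le\max\{|x|-b,2\}$. Also $\mathbb E\cosh(b^3(y+\xi))\le e^{b^4/2}\cosh(b^3y)$ for $\xi\sim\mathcal N(0,\sigma^2)$. Therefore $V=\langle\cosh(b^3x)\rangle$ satisfies the drift condition with $a=e^{-b^4/2}$. The stationary law is unique, and

$$\mathbb E\,\langle\cosh(b^3x)\rangle\le C(b),\quad\text{uniformly in }N\text{ and }A.\tag{14}$$

Let $g=\mathrm{sgn}(x)+\beta\mathbb 1$. Stationarity of $\langle x\rangle$ gives $\mathbb E\langle g\rangle=0$, and hence $\mathbb E\langle g^2\rangle=1-\beta^2$. Since $\varphi=\mathbb E\langle xg\rangle$, the inequality $\mathbb E\langle x^2\rangle\le\mathbb E\langle(x-g+\xi)^2\rangle$ gives the first part of (8). For $A_{\rm cen}$ the chain is scalar, with noise variance $\sigma^2/N$, and the same computation is an equality.

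*Step 2: moments of (4).* In the rest of this appendix, constants may depend on the problem and on $A$. Write $\widetilde w=w-w^\star$. Every sub-gradient $g$ of $J$ at $w$ satisfies $g^{\mathsf T}\widetilde w\ge\eta\|\widetilde w\|^2$ and $\|g\|\le\nu\|\widetilde w\|+2\delta\sqrt M$. For each integer $t\ge1$ and small $\mu$, Taylor's formula and Young's inequality give

$$\begin{aligned}\mathbb E\|\widetilde w-\mu\widehat g\|^{2t}&\le(1-2t\mu\eta+C\mu^2)\|\widetilde w\|^{2t}+C\mu^2\|\widetilde w\|^{2t-2}+C\mu^{2t}\\&\le(1-\mu\eta)\|\widetilde w\|^{2t}+C'\mu^{t+1}.\end{aligned}$$

Thus the inner limit in (5) exists. In steady state,

$$\mathbb E\|\widetilde w_k\|^{2t}=O(\mu^t)\quad\text{for every }t.\tag{15}$$

*Step 3: coordinates in $Z$.* Fix $j\in Z$, and let $x_k$ be the $j$-th entry of $w_k/(\mu\delta)$. Then $x'=A^{\mathsf T}(x+\Delta)$, where

$$\Delta=-\mathrm{sgn}(x)-\beta_j\mathbb 1-e+\xi,\qquad e_k=\big(\partial_jF(w_k)-\partial_jF(w^\star)\big)/\delta .$$

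By (15), all moments of $\Delta$ are bounded, and $\mathbb P(|e_k|>b/2)$ decays faster than every power of $\mu$. The moments of $x_k$ grow at most polynomially in $1/\mu$. Expanding $\mathbb E\langle x^4\rangle\le\mathbb E\langle(x+\Delta)^4\rangle$ and applying Hölder's inequality therefore gives

$$2b\,\mathbb E\langle|x|^3\rangle\le C+C\big(\mathbb E\langle|x|^3\rangle\big)^{2/3}.$$

So $\mathbb E\langle|x|^3\rangle=O(1)$ as $\mu\to0$.

Each $x_k$ contains an independent Gaussian term of variance at least $\sigma_j^2/N$. Every weak limit of the law of $x$ therefore gives zero mass to the coordinate hyperplanes. The update (6) is continuous off these hyperplanes, and $e\to0$ in probability. Every weak limit is thus stationary for (6). Uniqueness and uniform integrability give

$$\mathbb E\langle|x|+\beta_jx\rangle\to\varphi(A;\beta_j,\sigma_j),\qquad\mathbb E\,x\to\mathbb E\,x^{(j)}.\tag{16}$$

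*Step 4: the other coordinates.* Let $y_k$ collect the entries of $\widetilde w_k$ outside $Z$, and let $\bar y$ be the network average of the $y_k$. Let $H_0$ and $R_0$ be the corresponding principal submatrices of $\nabla^2F(w^\star)$ and $R$.

By Step 3, the entries of $\widetilde w_k$ in $Z$ have second moment $O(\mu^2)$. Together with (15), this shows that the sub-gradient entries outside $Z$ equal $H_0y_k$ plus a remainder of second moment $o(\mu)$. Stationarity of $\mathbb E\|\bar y\|^2$ then yields

$$\mathbb E\,\bar y^{\mathsf T}H_0\bar y=\frac{\mu}{2N}\mathrm{Tr}(R_0)+o(\mu).$$

The deviations $y_k-\bar y$ are obtained by passing inputs of root-mean-square size $O(\mu)$ through the stable matrix $A^{\mathsf T}-A_{\rm cen}$. Hence $\mathbb E\|y_k-\bar y\|^2=O(\mu^2)$. Finally,

$$J(w)-J(w^\star)=\delta\sum_{j\in Z}(|w_j|+\beta_jw_j)+\tfrac12\widetilde w^{\mathsf T}\nabla^2F(w^\star)\widetilde w+o(\|\widetilde w\|^2),$$

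and the remainder is globally $O(\|\widetilde w\|^2)$. Taking expectations and using (15)–(16) proves (7).

## Appendix B: Proof of Theorem 2(a)

From now on, fix $(\beta,\sigma)$ satisfying (3). For a state $x$ of (6), write

$$m=\langle x\rangle,\qquad d=x-m\mathbb 1,\qquad s=\mathrm{sgn}(x),\qquad\bar g=\langle s\rangle+\beta.$$

Primes denote values one step later. Let $\chi=\mathbb E\langle|x|\rangle$ in steady state, so that $b\chi\le\varphi\le2\chi$.

Since $m'=m-\bar g+\langle\xi\rangle$, Jensen's inequality gives $\mathbb E|m-\bar g|\le\mathbb E|m'|=\mathbb E|m|$. Therefore

$$\mathbb E|\bar g|\le2\,\mathbb E|m|\le2\chi.\tag{17}$$

Let $\bar\xi\sim\mathcal N(0,\sigma^2/N)$ be the average noise in the step that produced $x$. Because $A^{\mathsf T}\mathbb 1=\mathbb 1$, we can write $x=y+\bar\xi\,\mathbb 1$ with $y$ independent of $\bar\xi$. By Jensen's inequality, $\mathbb E\langle|y|\rangle\le\chi$.

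Given $y$ and $|\bar\xi|$, the two states $y\pm|\bar\xi|\mathbb 1$ are equally likely. Their values of $\bar g$ differ, almost surely, by twice the fraction of indices with $|y_k|<|\bar\xi|$. Let $Q$ be the standard Gaussian tail function, which is convex and decreasing on $[0,\infty)$. Then

$$\mathbb E|\bar g|\ge\frac1N\sum_k\mathbb P(|y_k|<|\bar\xi|)=2\,\mathbb E\big\langle Q(|y|\sqrt N/\sigma)\big\rangle\ge2Q(\chi\sqrt N/\sigma).$$

With (17), this gives $\chi\ge Q(\chi\sqrt N/\sigma)$. If $\chi\le\frac\sigma2\sqrt{\ln N/N}$, then $\chi\ge Q(\frac12\sqrt{\ln N})\ge cN^{-1/4}$. This is a contradiction for large $N$, which proves (a).

## Appendix C: Proof of Theorem 2(b)

We analyze the general network (12). In this appendix and the next, $\|\cdot\|$ means $\|\cdot\|_\infty$. Chain (6) becomes

$$m'=m-\bar g+\langle\xi\rangle,\qquad d'=\gamma B(s-d-\xi).\tag{18}$$

We may restrict attention to states with $d$ in the range of $B$. Such a vector $d$ is constant on each group, vanishes on $S$, and takes opposite values on $V_j^+$ and $V_j^-$.

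Put
$$\zeta=\frac{\sigma}{10\sqrt N},\qquad\omega=8\sigma\sqrt{\lambda/N},\qquad T=2^\lambda\ge16^PN^4 .$$
We have $\kappa\le2K\sqrt{\lambda/N}$ and $b/(16r)\le\rho\le b/(8r)$. Condition (13) therefore gives

$$\begin{gathered}\gamma L\le\frac\rho{16},\qquad\gamma L\Big(2\gamma+\frac\kappa{\sqrt\rho}\Big)\le\zeta,\qquad\max\Big\{\zeta,\frac1N\Big\}\le\frac\kappa4,\\ \frac{\kappa}{\sqrt\rho}\le\frac12,\qquad2\zeta<\omega\le\frac b4,\qquad|\mathcal D|\ge Y\ge\Big(1-\frac b4\Big)N.\end{gathered}\tag{19}$$

We use the following terms.

- A state is *regular* if $|m|\le2$, $\|d\|\le2\gamma L$ and $\|Bd\|\le2\gamma L$.
- A state is *unanimous* if $s=\pm\mathbb 1$. In that case $Bs=0$ and $|\bar g|\ge b$. Any other state has $|m|\le\|d\|$.
- A step is *calm* if $|\langle\xi\rangle|\le\kappa/4$ and $|\xi[U]|\le\kappa/\sqrt\rho$ for every group $U\ne S$.

A step fails to be calm with probability at most
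$$\varepsilon_0=2(r+1)e^{-K^2b^2\lambda/32}.$$
By (18)–(19), a calm step from a regular state satisfies

$$\|d'-\gamma Bs\|\le\zeta.\tag{20}$$

From any state, the Gaussian density of $\langle\xi\rangle$ gives

$$\mathbb P(|m'|\le\zeta)\le0.08.\tag{21}$$

The *pattern* of a vector is its sign vector with the entries on $S$ replaced by zero. A *trap* is a nonempty set $\mathcal T$ of group-constant patterns such that each $v\in\mathcal T$ has three properties:

- $|\langle v\rangle+\beta|\le1/N$;
- $|(Bv)_k|\ge b/4$ for all $k\notin S$;
- the pattern of $Bv$ belongs to $\mathcal T$.

**Lemma 1.** *For the stationary chain, let $\Omega$ be the event that $x_0,\dots,x_T$ are regular and the steps between them are calm.*

*(a) $\mathbb P(\Omega)\ge1-N^{-2}$.*

*(b) If a trap exists, then with probability at least $1-2N^{-2}$ the event $\Omega$ holds and none of $x_0,\dots,x_T$ is unanimous.*

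*Proof of (a).* If $\|d\|\le1/2$ and the step is calm, then $d'=\gamma Bz$ for some $z$ with $\|z\|\le2$. So $\|d'\|$ and $\|Bd'\|$ are at most $2\gamma L$.

Next, whenever $\|d\|\le2\gamma L$,

$$|m-\bar g|\le\max\{|m|-b,\;2-b/2\}.\tag{22}$$

Indeed, $|\bar g|\le2-b$ always holds. If $|m|>\|d\|$, then $\bar g$ has the sign of $m$ and $|\bar g|\ge b$. Otherwise $|m|\le2\gamma L\le b/2$. These two facts show that calm steps preserve regularity.

Now start from $\|x\|\le\sqrt N$ and take calm steps. Since $\|d'\|\le\gamma L(\|d\|+3/2)$, we have $\|d\|\le1/2$ after $p$ steps. Meanwhile $|m|$ grows by at most $3$ per step. Afterwards, (22) reduces $|m|$ by at least $b/2$ per step until $|m|\le2$. The state is therefore regular within $N$ steps. Applying this argument from time $-N$ and using (14),

$$\mathbb P(\Omega^c)\le CNe^{-b^3\sqrt N}+(N+T)\varepsilon_0\le N^{-2}.$$

*Proof of (b).* Let $\mathcal G$ be the set of regular states with pattern in $\mathcal T$ and $|m|\le2\kappa$. Let $\mathcal U$ be the set of regular unanimous states. These sets are disjoint, since $Bv\ne0$ for $v\in\mathcal T$.

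Calm steps preserve $\mathcal G$. Indeed, in $\mathcal G$ we have $|\bar g-\kappa\,\mathrm{sgn}\,m|\le1/N$, so $|m'|\le3\kappa/2$. If $v$ is the pattern of $x$, then (20) gives $\|x'-\gamma Bv\|<4\kappa=\gamma b/4$. Hence $x'$ has the pattern of $Bv$.

We next bound from below the probability of going from $\mathcal U$ to $\mathcal G$. The constants $c$ and $C_1$ below depend on $b$ but not on $K$.

*Step 1: erasing the disagreement.* Call a regular state *coherent* if $\|d\|\le\zeta<|m|$. Such a state is unanimous. By (20)–(21), a state of $\mathcal U$ is followed by a coherent state with probability at least $1/2$.

*Step 2: approaching the kink.* Call a coherent state *ready* if $|m-\bar g|\le\omega$. Start from a coherent state $x_0$ and put

$$X=m_0+(N+1)(1-\beta)+\sum_{i=1}^N\langle\xi_i\rangle .$$

This variable is Gaussian with variance $\sigma^2$. Consider the event that $X$ is within $\omega$ of an even integer, and that the next $N$ steps are calm with $|\langle\xi_i\rangle|\le\omega/2$. Its probability is at least
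$$c\,\omega-N\varepsilon_0-2Ne^{-8\lambda}\ge1/N.$$

On this event, a coherent state that is not ready is followed by a coherent state. Suppose none of $x_0,\dots,x_{N-1}$ is ready. Then $x_0,\dots,x_N$ are coherent, so each has $\bar g\equiv\beta-1\pmod 2$. It follows that $m_N-\bar g_N\equiv X\pmod2$. By (22), $|m_N-\bar g_N|<2-\omega$, so $x_N$ is ready. Thus a ready state is reached within $N$ steps with probability at least $1/N$.

*Step 3: entering the trap.* Fix $v\in\mathcal T$. From a ready state, consider the events

$$E_1=\{\|B(\xi+d+\omega v)\|\le b\omega/16\},\qquad E_2=\{|m'|\le b\gamma\omega/16\}.$$

They are independent, because $B\mathbb 1=0$ makes $B\xi$ independent of $\langle\xi\rangle$.

The event $E_1$ holds if $\xi[U]$ is within $b\omega/(16L)$ of $-(d+\omega v)[U]$ for each group $U\ne S$. These $r$ intervals lie in $[-3\omega,3\omega]$. The variables $\xi[U]$ are independent with variances $\sigma^2/|U|$, and $\omega\sqrt{|U|}/\sigma\ge2\sqrt b$. Bounding their densities from below gives

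$$\mathbb P(E_1)\ge(c/L)^r\exp\Big(-\frac{9\omega^2N}{2\sigma^2}\Big)=(c/L)^re^{-288\lambda}.$$

The event $E_2$ asks $\langle\xi\rangle$ to lie in an interval of length $2\kappa\omega$ inside $[-2\omega,2\omega]$. So $\mathbb P(E_2)\ge\kappa e^{-128\lambda}\ge N^{-1/2}e^{-128\lambda}$.

Since $Bs=0$, we have
$$d'=\gamma\omega Bv-\gamma B(\xi+d+\omega v).$$
On $E_1\cap E_2$, this gives $\|x'-\gamma\omega Bv\|\le b\gamma\omega/8$, so $x'$ has the pattern of $Bv$. Also $|m'|\le2\kappa$, and both $\|d'\|$ and $\|Bd'\|$ are at most $2\gamma\omega L$. Thus $x'\in\mathcal G$.

*Step 4: balancing the flows.* Steps 1–3 show that, from any state of $\mathcal U$, the chain enters $\mathcal G$ within $N+2$ steps with probability at least $e^{-C_1\lambda}$. Here we used $(2L)^r\le2^\lambda$ and $N\le2^\lambda$. The chain then stays in $\mathcal G$ until time $T$ with probability at least $1-T\varepsilon_0\ge1/2$. By stationarity,

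$$\tfrac12e^{-C_1\lambda}\,\mathbb P(x_0\in\mathcal U)\le\mathbb P(x_0\notin\mathcal G,\,x_T\in\mathcal G)=\mathbb P(x_0\in\mathcal G,\,x_T\notin\mathcal G)\le T\varepsilon_0.$$

Since $C_1$ does not depend on $K$, a large $K$ gives $(T+1)\,\mathbb P(x_0\in\mathcal U)\le N^{-2}$. A union bound and part (a) finish the proof. ∎

*A ballast pattern.* Give $D_t^\pm$ the signs $\pm\alpha_t$, where $\alpha_t\in\{-1,1\}$. The sum of the signs over $\mathcal D$ is $\sum_t\alpha_tz_t$, which takes every value in $\{-Y,-Y+2,\dots,Y\}$. Since $|\beta|N\le Y$, we can choose the $\alpha_t$ so that this sum is within $1$ of $-\beta N$.

Call a group-constant pattern $v$ *balanced* if it has these ballast signs and has opposite signs on $V_j^+$ and $V_j^-$ for every $j$. Then

$$|\langle v\rangle+\beta|\le\frac1N,\qquad|v[\mathcal D]|\le\frac{1-b+1/N}{1-b/4}\le1-\frac b2.\tag{23}$$

On $\mathcal D$, therefore, $Bv$ has the signs of $v$ and modulus at least $b/2$.

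When $P=0$, the single balanced pattern forms a trap. A regular state that is not unanimous has $\|x\|\le4\gamma L$. Whenever a trap exists, Lemma 1(b), (14) and the Cauchy–Schwarz inequality thus give

$$\chi\le4\gamma L+C/N.\tag{24}$$

For the matrix of Example 1, this bound is $O(\sqrt{\log N/N})$, and $\gamma L/\rho=O(N^{-1/2}\log^{3/2}N)$. This proves Theorem 2(b). The final assertion of Theorem 2 follows from (7) and (8).

## Appendix D: Proof of Theorem 3

### A. The Logic Groups

Call a state *split* if $V_j^+$ and $V_j^-$ have opposite signs for every $j$, and let $u_j$ be the sign on $V_j^+$. In a split state, $u_j=\mathrm{sgn}\,d[V_j^+]$ and $|m|\le|d[V_j^+]|$. Suppose a calm step leads from a regular state $x$ to a split state $x'$. Then (20) gives

$$|\ell_j(s)|\ge\tfrac12\ \Rightarrow\ u_j'=\mathrm{sgn}\,\ell_j(s),\qquad\qquad\ell_j(s)=0\ \Rightarrow\ |m'|\le\zeta.\tag{25}$$

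Put $\tau_0=\lceil(32\gamma L/\sigma)^2N\rceil$ and $\tau=4\lambda\tau_0$. Then $\tau\le C\lambda^2L^2$, and (19) gives $\tau\le N^2$.

**Lemma 2.** *For the stationary chain, outside an event of probability $2N^{-2}$, the event $\Omega$ holds together with the following property. If $\tau\le i<T$ and none of $x_0,\dots,x_{i+1}$ is unanimous, then $x_i$ is split and $|\bar g_i|\le\rho/2$.*

*Proof.* Divide steps $1,\dots,\tau$ into $4\lambda$ blocks of length $\tau_0$. Call the block that starts from time $t$ *confined* if

$$\Big|m_t-\tau_0\bar g_t+\sum_{t'=t+1}^{t+\tau_0}\langle\xi_{t'}\rangle\Big|\le2\gamma L.$$

Given the past, this has probability at most $1/16$, since the sum has standard deviation at least $32\gamma L$. The probability that at least $3\lambda$ blocks are confined is thus at most $2^{4\lambda}16^{-3\lambda}\le N^{-2}$. Exclude this event and $\Omega^c$.

Suppose none of $x_0,\dots,x_{i+1}$ is unanimous. Then $|m_t|\le2\gamma L$ for $t\le i+1$. By (18), $|\bar g_t|\le4\gamma L+\kappa/4\le\rho/2$ for $t\le i$.

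Let $q_t$ count the logic pairs whose two groups have equal signs at time $t$. Such a pair has the sign of $m_t$, as does $S$. Hence

$$\bar g_t=\beta+\frac{|\mathcal D|}{N}\,s_t[\mathcal D]+(\kappa+2\rho q_t)\,\mathrm{sgn}\,m_t.\tag{26}$$

Since $2\rho P\le b/8$, it follows that $|s_t[\mathcal D]|\le(1-3b/4)/(1-b/4)\le1-b/2$. By (20), $d_{t+1}$ then has the sign of $s_t$ on every ballast group. So a ballast group can change its sign at step $t+1$ only to $\mathrm{sgn}\,m_{t+1}$.

Let $t<i$, and suppose that $q_t=0$ or that $\mathrm{sgn}\,m_{t+1}\ne\mathrm{sgn}\,m_t$. Then (26) gives

$$2\rho\,q_{t+1}\le(\bar g_{t+1}-\bar g_t)\,\mathrm{sgn}\,m_{t+1}\le\rho,$$

so $q_{t+1}=0$.

Assume now that $x_i$ is not split. By the preceding paragraph, $m_0,\dots,m_i$ all have the same sign. Each ballast group therefore changes sign at most once, and at least $4\lambda-r\ge3\lambda$ blocks contain no such change. Within one of these blocks, (26) lets $\bar g_t$ change only by multiples of $2\rho$, so $\bar g_t$ is constant. The expression that defines confinement then equals $m_{t+\tau_0}$, and the block is confined. This gives $3\lambda$ confined blocks, which was excluded. ∎

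In both reductions, $P$ is polynomial in the size of the instance, and

$$N=\max\{N_0,\;P^{\lceil16/\epsilon\rceil}\}.$$

Here $N_0$ is a large constant. From now on, constants may depend on the fixed learning problem and on $\epsilon$. We have $r^8\le CN^{\epsilon/2}$. In both reductions $L\le N$, so $\lambda\le r^2$ and $N^{-1/2}\le\gamma\le Cr/\sqrt N$. The matrix (12) is rational and can be written down in polynomial time.

By (7), it is enough to prove the following for every pair $(\beta_j,\sigma_j)$:

$$\chi\le Cr^3/\sqrt N\ \text{ on yes-instances},\qquad\chi\ge c\,r^{-8}\ \text{ on no-instances}.\tag{27}$$

Write $\Delta_jy=(y[V_j^+]-y[V_j^-])/2$. Then $\Delta_js=u_j$ in a split state, and $\Delta_j(By)=\ell_j(y)$ for every $y$.

### B. Symmetric Networks

We reduce from 3SAT with three distinct variables per clause, which is NP-complete [21]. Use pair $1$ as a reference, together with one pair per variable and one per clause. A variable is read as true when its $u_j$ equals $u_1$.

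Define a symmetric $P\times P$ matrix $G$ as follows.

- The diagonal entries of the reference and of the variables are $3P$.
- The entry between a clause and the reference is $3$.
- The entry between a clause and one of its variables is $+1$ or $-1$, according to the sign of the literal.
- All other entries are zero.

Let $\ell_j=\sum_{j'}G_{jj'}\Delta_{j'}$. Then $B$ and $A$ are symmetric. We may take $L=36P^2$, and (13) holds.

For the reference and the variables, $(Gu)_j$ is a nonzero integer with the sign of $u_j$. For a clause, $(Gu)_j$ equals $2u_1$ times the number of its true literals.

Suppose the formula is satisfiable. Take $u_1=1$, encode a satisfying assignment, and set $u_j=1$ on the clauses. By (23), the corresponding balanced pattern forms a trap. Then (24) gives $\chi\le Cr^3/\sqrt N$.

Suppose the formula is unsatisfiable. Then every split state has $\ell_j(s)=0$ for some $j$. Outside the exceptional event of Lemma 2, if none of $x_0,\dots,x_{\tau+2}$ is unanimous, then $x_\tau$ and $x_{\tau+1}$ are split. By (25), this forces $|m_{\tau+1}|\le\zeta$, which has probability at most $0.08$.

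So one of these $\tau+3$ states is unanimous with probability at least $1/2$. By stationarity and (17),

$$2\chi\ge\mathbb E|\bar g|\ge\frac{b}{2(\tau+3)}\ge c\,r^{-8}.$$

This proves (27), and hence Theorem 3(b).

### C. General Networks

*A circuit that forgets its initial state.* Fix a deterministic polynomial-space machine that decides a PSPACE-complete language, and fix an input. Choose $q$, polynomial in the input length, such that the machine halts in fewer than $2^q-1$ steps.

Define a map $\Psi$ on triples consisting of a $q$-bit counter, a machine configuration and an answer bit.

- If the counter is zero, the answer bit records whether the configuration is accepting, and the configuration is reset to the initial one.
- Otherwise, the configuration advances by one step and the answer bit is kept. Halting configurations and invalid encodings stay unchanged.
- In both cases the counter increases by one modulo $2^q$.

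From every starting triple, the answer bit is eventually correct forever.

Compute $\Psi$ by a layered circuit of polynomial size, made of NAND gates and copy gates. Identify its output layer with its input layer, and update all nodes simultaneously. The content of the input layer is mapped by $\Psi$ each time it travels around the circuit. From every initial assignment, therefore, the answer node is eventually correct at all times. In particular, it is always correct on every periodic orbit.

*The network.* Use pair $1$ as a reference, one pair per node, and pair $P$ as an output. Let $a$ be the index of the answer node. A node is read as true when $u_j=u_1$. Fix an integer $\Lambda\ge1$ with $\Lambda|\beta_j|\ge4$ for all nonzero $\beta_j$. Take $N_0$ large enough that $\rho\le1/(4\Lambda)$, and put $\Gamma=\lfloor\sqrt N/r^5\rfloor\ge1$. Define

$$\begin{aligned}\ell_1(y)&=\Delta_1y+\Lambda\,(y[\mathcal D]-y[\mathcal V]),\\ \ell_j&=\Delta_{j'}&&\text{if node }j\text{ copies node }j',\\ \ell_j&=\Delta_1-\Delta_{j'}-\Delta_{j''}&&\text{if node }j\text{ is the NAND of }j'\text{ and }j'',\\ \ell_P&=\Delta_1+\Gamma(\Delta_1-\Delta_a).\end{aligned}$$

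The rows of $B$ outside the output pair have absolute sum at most $L_0=3+2\Lambda$. No functional uses $\Delta_P$, and $(By)[\mathcal D]=(By)[\mathcal V]=0$. Hence $L=(2\Gamma+1)L_0$ bounds both $\|B\|$ and $\|B^2\|$. Condition (13) holds for large $N_0$, because $L\lambda^2\le3L_0\sqrt N/r$.

Consider a split state with $|\bar g|\le\rho/2$. Then $s[\mathcal V]=0$, and (26) gives
$$s[\mathcal D]=\frac{N}{|\mathcal D|}(-\beta+\varepsilon'),\qquad|\varepsilon'|\le\rho.$$
Therefore $|\ell_1(s)|\ge1/2$. The sign of $\ell_1(s)$ is $u_1$ if $\beta=0$, and it is $-\mathrm{sgn}\,\beta$ otherwise. Every other $\ell_j(s)$ is an odd integer, and for a node its sign encodes the output of the gate.

The same bounds hold for every balanced pattern. By (23), the set of all balanced patterns is therefore a trap.

By Lemmas 1 and 2, with probability at least $1-4N^{-2}$ the event $\Omega$ holds and $x_\tau,\dots,x_{T-1}$ are split, with $|\bar g|\le\rho/2$. Call this event $\Omega_1$. On $\Omega_1$, (25) shows that $u_1$ is constant from time $\tau+1$ on, and that the nodes follow the circuit. Since $\tau+1+2^P\le T-2$, the circuit is on a periodic orbit at time $T-2$, so its answer node is correct. We apply (20) to the next step.

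If the machine accepts, then $\ell_P(s_{T-2})=u_1$. On $\Omega_1$ we get
$$\|x_{T-1}\|\le2\|d_{T-1}\|\le2(\gamma L_0+\zeta).$$
By (14) and the Cauchy–Schwarz inequality, $\chi\le C\gamma+C/N\le Cr/\sqrt N$.

If the machine rejects, then $\ell_P(s_{T-2})=(2\Gamma+1)u_1$. On $\Omega_1$ we get

$$u_1\big(x_{T-1}[V_P^+]-x_{T-1}[V_P^-]\big)\ge4\gamma\Gamma.\tag{28}$$

Hence $\chi\ge2\rho\gamma\Gamma\ge c\,r^{-6}$. This proves (27), and hence Theorem 3(a).

## Appendix E: Proof of Corollary 1

The smoothed iterate is a convex combination of past iterates, and the weight of any fixed initial segment tends to zero. Convexity of $J$ gives the upper bound $\Phi(A)$.

For the lower bound, convexity also gives $\mathbb E J(\bar w_{k,i})\ge J(\mathbb E\bar w_{k,i})$ and

$$J(w)-J(w^\star)\ge\delta\sum_{j\in Z}(|w_j|+\beta_jw_j)\ge\delta b\sum_{j\in Z}|w_j|.$$

As $i\to\infty$, $\mathbb E\bar w_{k,i}$ tends to the stationary mean of $w_k$. The second limit in (16) now gives the lower bound $\Phi^-(A)$.

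*(a)* For $A_{\rm cen}$ we have $x=m\mathbb 1$ and $m'\equiv m+1-\beta+\langle\xi\rangle\pmod2$. Thus $m$ is uniform modulo $2$ in steady state. Let $m^\circ$ be its representative in $[-1-\beta,1-\beta)$, and let $\phi(m)=|m|+\beta m$.

The variable $\phi(m^\circ)$ is uniform on $[0,1-\beta^2]$, and $\phi(m)\ge1-\beta^2$ whenever $m\ne m^\circ$. By (8),

$$\frac{\sigma^2}{2N}=\mathbb E\big[\phi(m)-\phi(m^\circ)\big]\ge\frac{1-\beta^2}{2}\,\mathbb P(m\ne m^\circ)^2.$$

So $\mathbb P(m\neq m^\circ)\to0$. With (14), this gives $\mathbb E\,m\to\mathbb E\,m^\circ=-\beta$. Hence $\Phi^-(A_{\rm cen})\to\delta^2b\sum_{j\in Z}|\beta_j|>0$.

*(b)* Use the reduction of Appendix D-C, and consider a coordinate with $\beta\ne0$. On $\Omega_1$, the sign $u_1$ in (28) equals the constant $-\mathrm{sgn}\,\beta$. By (14), the complement of $\Omega_1$ contributes at most $C/N$ to $\mathbb E\langle|x|\rangle$. On no-instances, therefore,

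$$\langle|\mathbb E\,x|\rangle\ge\rho\,\big|\mathbb E\big(x[V_P^+]-x[V_P^-]\big)\big|\ge2\rho\gamma\Gamma-C/N\ge c\,r^{-6}.$$

This gives $\Phi^-(A)\ge N^{-\epsilon}$ once $N_0$ is large enough.
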